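# What Invertible Residual Networks Learn from a Truncated Log-Determinant

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what an invertible ResNet learns when the power series for its log-determinant is cut after $n$ terms. Known guarantees bound the error at a fixed network, whereas training chooses the network and can profit from the error. We show that the optimal value of the truncated objective diverges linearly with depth, at an explicit rate. Its maximizers nevertheless map the data to a Gaussian, up to a dimension-free number of nats. That Gaussian has a variance $\tau<1$ depending only on $n$ and the Lipschitz bound. With ActNorm layers, the latent norms instead follow a water-filling rule, and no scalar rescaling repairs the model. Finally, an affine correction turns the truncated series into a lower bound on the likelihood. With one term and four extra blocks, maximizing this bound matches exact maximum likelihood for ActNorm networks to within one nat per sample, in every dimension, at Lipschitz bound $0.9$.

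## 1 Introduction

Invertible residual networks (i-ResNets) of Behrmann et al. (2019) are compositions of maps $I+g$ with contractive $g$. Their likelihood involves the series $\ln\det(I+J_g)=\sum_{k\ge1}(-1)^{k+1}\operatorname{tr}(J_g^k)/k$, of which the original training algorithm keeps five or ten terms. Behrmann et al. bound the resulting error and suspect that it costs likelihood. Chen et al. (2019) observed that training does exploit the error, and removed it by randomizing the number of terms.

The truncated objective still defines a statistical estimator, and we ask what it estimates. Error bounds do not answer this, because they grow in proportion to both dimension and depth. A deep network has room to collect far more reward from the error than from fitting the data.

The answer rests on a comparison of the truncated series with an affine function of the exact log-determinant. We find the affine upper bound that is attained both by a contracting and by an expanding eigenvalue. We then show that any density can be transported with Jacobians having these eigenvalues, apart from at most four eigenvalues in the whole network. Collecting the error and fitting the data therefore hardly compete. Only the slope $\tau$ of the bound affects the learned map, and it acts as a temperature.

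The same fact makes the higher terms of the series dispensable. A rescaled Jacobian trace, which costs one vector-Jacobian product per block, gives a lower bound on the likelihood that is nearly tight at its maximum.

## 2 Separating the Bias from the Likelihood

Fix $c\in(0,1)$, an order $n\ge1$ and a dimension $d\ge2$. When $n$ is even, we assume that $d$ is even and at least $4$. Put
$$P(\lambda)=\sum_{k=1}^n(-1)^{k+1}\frac{\lambda^k}{k},\qquad \Delta=\ln\frac{1+c}{1-c}.$$

Let $\mathcal R_T$ be the set of networks with $T$ blocks $I+g_t$, where each $g_t:\mathbb R^d\to\mathbb R^d$ is $c$-Lipschitz. Thus $c$ bounds a whole residual function. The larger set $\mathcal A_T$ also allows ActNorm layers (Kingma & Dhariwal, 2018) before, between and after the blocks. These are affine maps with a positive diagonal matrix.

For a network $F$, let $a_F$ be the total log-determinant of its ActNorm layers. Let $J_t(x)$ be the Jacobian of $g_t$ at the point reached from the input $x$, which exists for almost every $x$. The exact and truncated log-determinants are
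$$\ell_F=a_F+\sum_t\ln\det(I+J_t),\qquad \hat\ell_F=a_F+\sum_t\operatorname{tr}P(J_t).$$

The data $X$ have a density $p$ on $[0,1]^d$ with finite entropy $H$. Write $\gamma_v$ for the density of $\mathcal N(0,vI)$. The model density is $p_F=(\gamma_1\circ F)\,e^{\ell_F}$, and the two objectives are
$$L(F)=\mathbb E[\ln\gamma_1(F(X))+\ell_F(X)],\qquad \hat L(F)=\mathbb E[\ln\gamma_1(F(X))+\hat\ell_F(X)].$$
Stochastic trace estimation is unbiased, so $\hat L$ is the population objective of Behrmann et al. Define
$$\tau=\sup_{|\lambda|=c,\ \lambda\ne-c}\frac{\operatorname{Re}P(\lambda)-P(-c)}{\ln|1+\lambda|-\ln(1-c)},\qquad b=P(-c)-\tau\ln(1-c),\tag{1}$$
$$\Gamma(\lambda)=\tau\ln|1+\lambda|+b-\operatorname{Re}P(\lambda).$$

**Lemma 1 (Supporting line of the truncated series).** *The supremum in (1) is attained at some $\lambda_*$ with $\operatorname{Re}\lambda_*\ge0$. We have $0<\tau<1$ and $b>0$. Moreover $\Gamma\ge0$ on $|\lambda|\le c$, with equality at $-c$, $\lambda_*$ and $\bar\lambda_*$. For odd $n$ one can take $\lambda_*=c$, so that*
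$$\tau=\frac{c+c^3/3+\dots+c^n/n}{\operatorname{artanh}c}.$$

All proofs are in Appendix A. Define the *slack* $G_F(x)$ as the sum of $\Gamma$ over all $dT$ eigenvalues of $J_1(x),\dots,J_T(x)$. Then
$$\hat\ell_F=\tau\ell_F+(1-\tau)a_F+b\,dT-G_F,\qquad G_F\ge0.\tag{2}$$
A network with zero residuals has slack $b\,dT$. We will show that a good model needs expected slack of only
$$\delta=\max_{[-c,c]}\Gamma\quad(n\text{ odd}),\qquad \delta=4\max_{[-c,c]}\Gamma\quad(n\text{ even}),$$
which depends neither on $d$, nor on $T$, nor on the data.

## 3 Maximizing the Truncated Likelihood

### 3.1 Residual Blocks Only

Let $\varphi(t)=t-1-\ln t$ and
$$M_T=b\,dT-\tau H+\tfrac d2\big(\tau\ln(2\pi\tau)-\ln2\pi\big).$$

**Theorem 2 (Truncation sets a temperature).** *As $T\to\infty$,*
$$M_T-\delta-o(1)\le\sup_{\mathcal R_T}\hat L\le M_T.$$
*If $F_T\in\mathcal R_T$ and $\hat L(F_T)\ge\sup_{\mathcal R_T}\hat L-o(1)$, then*
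$$\limsup_{T\to\infty}\mathrm{KL}\big((F_T)_\#p\,\|\,\gamma_\tau\big)\le\frac\delta\tau,\qquad \limsup_{T\to\infty}\Big|\frac{\mathrm{KL}(p\,\|\,p_{F_T})}{d}-\frac{\varphi(\tau)}2\Big|\le\frac{C(c,n)}{\sqrt d}.$$
*If $n$ is odd, $p=p_1^{\otimes d}$, and $\ln p_1(X_1)$ is not concentrated on an arithmetic progression, then $\delta$ can be replaced by a quantity that tends to zero as $d\to\infty$.*

A true likelihood cannot exceed $-H$, while the truncated one grows by $b$ nats per dimension and block. The model loses a fixed number of bits per dimension, however deep it is. Yet this loss is easy to undo: the law of $F_T^{-1}(\sqrt\tau Z)$, with $Z\sim\gamma_1$, is asymptotically within $\delta/\tau$ nats of the data in total.

### 3.2 Adding ActNorm

ActNorm layers enter (2) with weight $1$, and residual blocks with weight $\tau$. Training therefore prefers to contract in the blocks and expand in the ActNorm layers. Since ActNorm expands every input equally, this rewards the smallest value of $\ell_F$ over the data.

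**Theorem 3 (Water-filling of the latent norms).** *Let $d\ge3$. Suppose that on $\{p>0\}$ the values of $\ln p$ lie in an interval of length $Bd$, and let $T\ge5+4B/\Delta$. Define*
$$\rho_*(x)=\max\{\tau,\ \mu\,p(x)^{-2/d}\},\qquad\text{with }\mu>0\text{ determined by }\mathbb E\rho_*(X)=1.$$
*Every $F\in\mathcal A_T$ with $\hat L(F)\ge\sup_{\mathcal A_T}\hat L-1$ satisfies*
$$\mathbb E\Big|\frac{\|F(X)\|^2}{d}-\rho_*(X)\Big|+\Big|\frac{\mathrm{KL}(p\,\|\,p_F)}d+\frac12\mathbb E\ln\rho_*(X)\Big|\le C\sqrt{\frac{\ln d}{d}},$$
*where $C=C(c,n,B)$. In contrast, $\inf_{\mathcal A_T}\mathrm{KL}(p\,\|\,p_F)\le C\ln d$.*

Likely inputs are placed on the sphere of squared radius $\tau d$, and unlikely ones are pushed outward. The second moment of the latent is now correct to leading order, so a scalar rescaling cannot help.

The loss $-\frac12\mathbb E\ln\rho_*$ vanishes for uniform densities. It approaches its supremum $-\frac12\ln\tau$ when a small fraction of the data has much lower log-density per dimension than the rest. This is of first order in $1-\tau$, whereas the loss in Theorem 2 is of second order.

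| $n$ | $\tau$ | $b$ | $\delta/\tau$ (nats in total) | Loss in Theorem 2 (bits/dim) | Supremum of the loss in Theorem 3 (bits/dim) |
|---|---|---|---|---|---|
| 1 | 0.611 | 0.508 | 0.97 | 0.075 | 0.355 |
| 3 | 0.776 | 0.240 | 0.49 | 0.021 | 0.183 |
| 5 | 0.857 | 0.142 | 0.31 | 0.008 | 0.112 |

*Table 1. The constants at $c=0.9$, evaluated from the formulas. For odd $n$, the maximum defining $\delta$ is attained at $-(1-\tau)^{1/n}$.*

## 4 Training with a Single Term

Equation (2) suggests the correction
$$\tilde\ell_F=a_F+\frac1\tau\sum_t\big(\operatorname{tr}P(J_t)-b\,d\big)=\ell_F-\frac{G_F}\tau\le\ell_F.$$
Let $\tilde L\le L$ be the corresponding objective. For $n=1$, a block contributes
$$\frac{\operatorname{artanh}c}{c}\operatorname{tr}J_t+\frac d2\ln(1-c^2).\tag{3}$$
At a given network this bound can be too low by an amount of order $dT$. At its maximum the loss is bounded.

**Theorem 4 (Tightness of the corrected objective).** *For odd $n$, in particular for $n=1$, and for every $T\ge1$,*
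$$\sup_{\mathcal A_{T+4}}\tilde L\ \ge\ \sup_{\mathcal A_T}L-\frac\delta\tau.$$
*Without ActNorm, $\liminf_{T\to\infty}\sup_{\mathcal R_T}\tilde L\ge-H-\delta/\tau$ for every $n$.*

Since $L\ge\tilde L$, near-maximizers of $\tilde L$ inherit these guarantees for their exact likelihood. For (3) with $c=0.9$ and $d=3072$, the price $\delta/\tau$ is below $0.0005$ bits per dimension.

**Remark 5 (Parametric residual functions).** Restrict the $g_t$ to any class of $c$-Lipschitz maps that is dense among all such maps for locally uniform convergence. Theorems 2–4 remain true with $4\tau\Delta$ in place of $\delta$, except for the last sentence of Theorem 2. See Murari et al. (2026) for universal Lipschitz architectures.

## 5 Related Work

### 5.1 Log-Determinant Estimators

The closest work is that of Chen et al. (2019), whose experiments show i-ResNets improving the biased objective without improving the likelihood. Their unbiased estimator uses a random, unbounded number of terms. We know of no earlier description of the maximizers of the biased objective.

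Continuous flows need only a trace (Grathwohl et al., 2019), but rely on small steps. Theorem 4 holds at any fixed $c<1$. Keller et al. (2021) and Draxler et al. (2024a) avoid determinants by learning an approximate inverse.

For real spectra, the inequality behind (3) is the classical chord bound for a concave function (Madansky, 1959). Related determinant bounds appear in Bai & Golub (1997). Our contributions are the supporting line for every order and its tightness over networks. Low-temperature sampling was used as a heuristic by Kingma & Dhariwal (2018).

### 5.2 Expressivity of Flows

Kong & Chaudhuri (2021) prove universality of residual flows in maximum mean discrepancy. Iske & Schönlieb (2026) prove it for bi-Lipschitz flows in $L^1$, and in KL divergence for Gaussian convolutions. Verine et al. (2022) give lower bounds at fixed Lipschitz constants. These results do not prescribe the spectra of the individual blocks, which is what our theorems require.

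Our construction borrows two ideas. Moving grid cells with a few shears is close to the lattice encoding of Koehler et al. (2021). Matching the level sets of the data density with Gaussian radii appears in the analysis of volume-preserving flows by Draxler et al. (2024b).

## 6 Conclusions

Truncating the log-determinant makes the training objective unbounded in depth, but its effect on the learned map is governed by one constant $\tau$. Correcting for this constant yields a nearly tight likelihood bound from a single term.

Several questions remain. Our results concern global optima of population objectives, and we have not analyzed gradient descent or run experiments. The constructions are ill-conditioned, and we bound neither their width nor the depth needed in Theorem 2. Finally, layerwise spectral normalization with ELU activations is more restrictive than a Lipschitz bound (Anil et al., 2019). Equation (2) and the bound $\tilde L\le L$ hold for that class, but we do not prove their tightness there.

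## References

Anil, C., Lucas, J., and Grosse, R. Sorting out Lipschitz function approximation. *ICML*, 2019.

Bai, Z. and Golub, G. H. Bounds for the trace of the inverse and the determinant of symmetric positive definite matrices. *Annals of Numerical Mathematics*, 4, 1997.

Behrmann, J., Grathwohl, W., Chen, R. T. Q., Duvenaud, D., and Jacobsen, J.-H. Invertible residual networks. *ICML*, 2019.

Chen, R. T. Q., Behrmann, J., Duvenaud, D., and Jacobsen, J.-H. Residual flows for invertible generative modeling. *NeurIPS*, 2019.

Draxler, F., Sorrenson, P., Zimmermann, L., Rousselot, A., and Köthe, U. Free-form flows: Make any architecture a normalizing flow. *AISTATS*, 2024a.

Draxler, F., Wahl, S., Schnörr, C., and Köthe, U. On the universality of volume-preserving and coupling-based normalizing flows. *ICML*, 2024b.

Grathwohl, W., Chen, R. T. Q., Bettencourt, J., Sutskever, I., and Duvenaud, D. FFJORD: Free-form continuous dynamics for scalable reversible generative models. *ICLR*, 2019.

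Iske, M. and Schönlieb, C.-B. Expressivity of bi-Lipschitz normalizing flows: A score-based diffusion perspective. arXiv:2605.06172, 2026.

Keller, T. A., Peters, J. W. T., Jaini, P., Hoogeboom, E., Forré, P., and Welling, M. Self normalizing flows. *ICML*, 2021.

Kingma, D. P. and Dhariwal, P. Glow: Generative flow with invertible 1x1 convolutions. *NeurIPS*, 2018.

Koehler, F., Mehta, V., and Risteski, A. Representational aspects of depth and conditioning in normalizing flows. *ICML*, 2021.

Kong, Z. and Chaudhuri, K. Universal approximation of residual flows in maximum mean discrepancy. Preprint, 2021.

Madansky, A. Bounds on the expectation of a convex function of a multivariate random variable. *Annals of Mathematical Statistics*, 30, 1959.

Murari, D., Furuya, T., and Schönlieb, C.-B. Universal approximation by 1-Lipschitz networks: The vector-valued case. arXiv:2612.03560, 2026.

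Verine, A., Negrevergne, B., Chevaleyre, Y., and Rossi, F. On the expressivity of bi-Lipschitz normalizing flows. *ACML*, 2022.

## A Additional Lemmas and Proofs

### A.1 The Supporting Line

**Proof (Lemma 1).** Put $N=n+1$ and $h=e^\Delta$. Write $\lambda=-w$ with $w=ce^{i\theta}$, where by symmetry $0<\theta\le\pi$. Let
$$y=\sum_{k\ge1}\frac{c^k}k(1-\cos k\theta),\qquad R=\sum_{k\ge N}\frac{c^k}k(1-\cos k\theta),\qquad z=e^y=\frac{|1-w|}{1-c}.$$
Then $z^2=\cos^2\frac\theta2+h^2\sin^2\frac\theta2$, and the quotient in (1) equals $1-R/y\in(0,1)$.

Take $\theta_1=\pi$ for odd $n$ and $\theta_1=\pi-\pi/N$ for even $n$, so that $e^{iN\theta_1}=1$. A subscript $1$ denotes values at $\theta_1$. With $\kappa=R_1/y_1$, we claim that
$$R\ge\kappa y\quad\text{for all }\theta\text{ if }n\text{ is odd, and for }\theta\le\pi/2\text{ if }n\text{ is even}.\tag{4}$$
In both cases $\theta\le\theta_1$.

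By (4), $R/y$ attains its minimum in $[\pi/2,\pi]$, and at $\pi$ for odd $n$. This gives the statements about $\lambda_*$ and $\tau$. The function $\Gamma$ is harmonic, nonconstant, and nonnegative on $|\lambda|=c$. It is therefore positive inside, and $b=\Gamma(0)>0$.

To prove (4), let a dot denote $c\,\partial_c$ at fixed angles. Since $R-\kappa y\to0$ as $c\to0$, it suffices to show that its derivative is nonnegative. The function $\chi(y)=y+y\coth y$ is convex with $\chi(0)=\chi'(0)=1$. Abbreviate $\chi=\chi(y)$ and $\chi_1=\chi(y_1)$. Summing geometric series gives
$$\dot y=\frac1{1-c}-\operatorname{Re}\frac1{1-w}=\frac h2(1-z^{-2})=\frac{hy}\chi,\qquad \dot R=\frac{c^N}{1-c}-\operatorname{Re}\frac{w^N}{1-w}.$$
In particular $\dot R_1=c^N\dot y_1$, so $\dot\kappa=(c^N-\kappa)h/\chi_1$ and
$$\frac{c\,\partial_c(R-\kappa y)}{c^N\dot y}=\Big(\frac{\dot R}{c^N\dot y}-1\Big)+\Big(1-\frac\kappa{c^N}\Big)\Big(1-\frac\chi{\chi_1}\Big).\tag{5}$$

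The weights $c^k(1-\cos k\theta_1)/(ky_1)$ form a distribution on $k\ge1$ with mean $h/\chi_1$. Shifting the index in $R_1$ by $N$ shows that $1-\kappa c^{-N}$ is the mean of $N/(N+k)$ under it. By Jensen's inequality, the second term of (5) is at least
$$\frac{\chi_1-\chi}{\chi_1+h/N}\ge0.$$

*Case $\theta\le\pi/n$.* Here
$$\dot R-c^N\dot y=\frac{2c^N}{|1-w|^2}\sin\frac{N\theta}2\Big(\sin\frac{N\theta}2-c\sin\frac{(N-2)\theta}2\Big)\ge0,$$
because both sines are nonnegative and their difference is $2\cos\frac{n\theta}2\sin\frac\theta2\ge0$. This case settles $n=1$ and $n=2$.

*Case $\theta>\pi/n$.* From $\dot R\ge c^N\big(\frac1{1-c}-\frac1{|1-w|}\big)$, the first term of (5) is at least $-(1-z/h)/(z+1)$. It remains to show
$$\frac{\chi_1-\chi}{\chi_1+h/N}\ge\frac{1-z/h}{z+1}.\tag{6}$$
With $t=y_1-y\ge0$, we have
$$\chi_1-\chi\ge t\chi'(y),\qquad t(z+e^{-t})\ge(1-e^{-t})(z+1),\qquad \chi'(y)(z+1)\ge\chi+z.$$
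The first inequality is convexity. The second reads $t/2\ge\tanh(t/2)$ at $z=1$, and its left side grows faster in $z$. The third is an equality at $y=0$, and the difference of its sides has derivative $\chi''(y)(e^y+1)+(\chi'(y)-1)e^y\ge0$.

Chaining them gives $(\chi_1-\chi)(z+e^{-t})\ge(1-e^{-t})(\chi+z)$, which rearranges to
$$\frac{\chi_1-\chi}{\chi_1+z}\ge\frac{1-z/z_1}{z+1}.\tag{7}$$
Also $z\ge h\sin\frac\pi{2n}\ge h/N$. For odd $n$ we have $z_1=h$, so (6) follows.

For even $n\ge4$, (6) follows from (7) if $\frac{1-z/z_1}{1-z/h}\ge\frac{\chi_1+h/N}{\chi_1+z}$, that is, if
$$\frac z{z_1}\cdot\frac{h-z_1}{h-z}\le\frac{z-h/N}{\chi_1+z}.\tag{8}$$
Since $\theta\le\pi/2$,
$$\frac{h-z_1}{h-z}\le\frac{h^2-z_1^2}{h^2-z^2}=\frac{\cos^2(\theta_1/2)}{\cos^2(\theta/2)}\le2\sin^2\frac\pi{2N}.$$
Since $\chi_1=z_1y_1/\sinh y_1\le z_1$, the right side of (8) is at least $\frac z{2z_1}\big(1-(N\sin\frac\pi{2n})^{-1}\big)$. So it suffices that
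$$4\sin^2\frac\pi{2N}+\Big(N\sin\frac\pi{2n}\Big)^{-1}\le1.$$
For $n=4$ the two terms are below $0.39$ and $0.53$. For $n\ge6$ they are below $0.2$ and $2/3$. ∎

### A.2 Networks with Small Slack

For odd $n$, put $q=e^\Delta$ and $\operatorname{cap}(m)=dm\Delta$. Let $\omega$ be the continuous $\Delta$-periodic function with $\omega(u)=\Gamma((1-c)e^u-1)$ on $[0,\Delta]$.

For even $n$, put $q=|1+\lambda_*|^2/(1-c)^2$, $\operatorname{cap}(m)=d(m-1)\Delta/4$ and $\omega\equiv\delta$. In both cases $\omega\le\delta$.

Call a layer $S=I+g$ *admissible* if $D\circ g\circ D^{-1}$ is $c$-Lipschitz for some matrix $D$ that multiplies one coordinate by an even power of $q$. Such a layer is a residual block between the ActNorm layers $D$ and $D^{-1}$. Hence, for admissible layers and $\sigma>0$, the map $F=\sigma S_M\circ\dots\circ S_1$ is a network in $\mathcal A_M$ with $a_F=d\ln\sigma$. Conjugation preserves eigenvalues, so the slack can be read from the $S_t$.

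Replacing $g$ by $s\,g(\cdot/s)$ preserves Lipschitz constants and the Jacobians along corresponding orbits. Scalar factors can therefore be moved freely through a network.

**Lemma 6 (Realization).** *Let $(E_i)$ be a finite measurable partition of $[0,1]^d$, and let $i(x)$ be the index of the part containing $x$. Let $U_i$ be disjoint bounded open sets and $\ell_i$ real numbers with $e^{\ell_i}|E_i|<|U_i|$. Suppose that $\sigma>0$ and $m\ge1$ satisfy*
$$u_i:=\ell_i-d\ln\sigma-d(m+4)\ln(1-c)\in[0,\operatorname{cap}(m)]\quad\text{for all }i.$$
*For every $\varepsilon>0$ there is $F=\sigma S_{m+4}\circ\dots\circ S_1$ with admissible layers such that*
$$\mathbb E\operatorname{dist}(F(X),U_{i(X)})^2\le\varepsilon,\qquad \mathbb E|\ell_F(X)-\ell_{i(X)}|\le\varepsilon,\qquad \mathbb EG_F\le\mathbb E\,\omega(u_{i(X)})+\varepsilon.$$

**Proof.** *Step 1: choosing the Jacobians.* We choose matrices $J_{i,1},\dots,J_{i,m}$ of norm at most $c$, block diagonal with respect to $\mathbb R^{d-1}\times\mathbb R$. Their total slack will be at most $\omega(u_i)$, and
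$$A_i=\sigma(1-c)^4(I+J_{i,m})\cdots(I+J_{i,1})$$
will be positive diagonal with determinant $e^{\ell_i}$. Start with all matrices equal to $-cI$. The log-determinant must then be raised by $u_i$.

For odd $n$, switch diagonal entries from $-c$ to $c$, which adds $\Delta$ each time. Give at most one entry an intermediate value to supply the remainder. Only this entry has slack, namely $\omega(u_i)$.

For even $n$, pair up consecutive layers, and pair up the first $d-2$ coordinates. In a pair of layers and a pair of coordinates, use the real $2\times2$ matrices of multiplication by $\lambda_*$ and $\bar\lambda_*$. The two layers then act on that plane as $|1+\lambda_*|^2I$, with no slack. This adds $2\ln q\in[2\Delta,4\Delta]$, and there are at least $d(m-1)/8$ such slots. In at most one slot, use a real intermediate value for all four eigenvalues, at slack at most $\delta$.

*Step 2: reduction to boxes.* We may assume that each $E_i$ is a union of dyadic cubes. Indeed, a sufficiently accurate approximation preserves the strict volume inequalities. It changes $i(X)$ with arbitrarily small probability, and such a change has bounded cost because the $U_i$ are bounded and finite in number.

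Refine to a common grid of cubes $Q$. When it is fine enough, $U_i$ contains at least as many cells of the $A_i$-image of the grid as $E_i$ contains cubes. Assign to each $Q\subset E_i$ its own cell $B_Q\subset U_i$, which is a translate of $A_iQ$. Below, disjointness of boxes ignores their boundaries.

*Step 3: moving the boxes.* We map each $Q$ onto $B_Q'=B_Q/(\sigma(1-c)^4)$, at first using discontinuous layers.

Number the columns of the grid in direction $x_d$. A first shear adds $k$ to $x_d$ on the $k$th column. The cubes now have disjoint $x_d$-projections.

Next apply, for $t=1,\dots,m$, the layer
$$(x',x_d)\mapsto\Big(x'+\Lambda(x_d)\Pi(x'),\ \ x_d+\int_0^{x_d}\lambda(s)\,ds\Big).$$
On the current $x_d$-projection of a cube from $E_i$, the step functions $\Lambda$ and $\lambda$ equal the two blocks of $J_{i,t}$. Elsewhere they vanish. The map $\Pi$ projects onto a ball so large that it is the identity near all current boxes. The layer is affine on each box with linear part $I+J_{i,t}$. It is increasing in $x_d$, so the projections stay disjoint. After these $m$ layers, each cube has become a translate of $B_Q'$.

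Take a finite grid of cells $C_1,C_2,\dots$ in the coordinates $(x_2,\dots,x_d)$ that refines the projections of all $B_Q'$. It cuts $B_Q'$ into rods $I_Q\times C_k$. Cut the current translate of $B_Q'$ in the same way. The current rods have disjoint $(x_2,\dots,x_d)$-projections. Three more shears finish the transport:

1. Shift $x_1$ by a step function of $(x_2,\dots,x_d)$, placing the rod destined for $I_Q\times C_k$ over the interval $I_Q+kK$, with $K$ large. These intervals are disjoint. For equal $k$ this holds because the targets are disjoint, and for different $k$ because $K$ is large.
2. Shift $(x_2,\dots,x_d)$ by a step function of $x_1$, placing that rod over $C_k$.
3. Subtract $kK$ from $x_1$ over $C_k$.

Multiply the result by $\sigma(1-c)^4$ and move one factor $1-c$ into each of the four shears. Almost every $x\in E_i$ is now sent into $U_i$, and every layer is affine near its orbit. The residual Jacobians along the orbit are $-cI$ in the shears and $J_{i,t}$ in the other layers.

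*Step 4: making the layers admissible.* Mollify all step functions at scale $\zeta$, and multiply each residual by $1-\zeta$. Each residual Jacobian is block triangular with respect to one coordinate and the remaining ones. Its diagonal blocks have norm at most $(1-\zeta)c$, and its off-diagonal block is bounded on $\mathbb R^d$. Conjugating by a suitable even power of $q$ in that coordinate reduces the off-diagonal norm below $\zeta c$. The layers are thus admissible.

As $\zeta\to0$, the outputs and Jacobians converge to those of Step 3 for almost every $x$. The quantities $F$, $\ell_F$ and $G_F$ stay uniformly bounded on $[0,1]^d$. Dominated convergence completes the proof. ∎

**Lemma 7 (Removing ActNorm).** *Fix $M$ and $\sigma_0>0$. Let $\sigma_T$ be the unique number of the form $(1-c)^{T-M}q^j$, $j\in\mathbb Z$, in $[\sigma_0,q\sigma_0)$. If $S_1,\dots,S_M$ are admissible, then for all large $T$ the map $\sigma_TS_M\circ\dots\circ S_1$ is computed by a network in $\mathcal R_T$ with the same slack.*

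**Proof.** We use linear blocks without slack. For odd $n$, one such block realizes $(1-c)\operatorname{diag}(q^{v_1},\dots,q^{v_d})$ for any $v\in\{0,1\}^d$. For even $n$, one block realizes $(1-c)I$. Two blocks built from $-c$, $\lambda_*$ and $\bar\lambda_*$ realize $(1-c)^2\operatorname{diag}(q^{v_1},\dots,q^{v_d})$ whenever $v$ has an even number of ones. For distinct $j,k,l$,
$$(e_j+e_k)+(e_j+e_l)+(\mathbf 1-e_k-e_l)=\mathbf 1+2e_j,$$
and the complements of these three vectors sum to $2\cdot\mathbf 1-2e_j$. In both parities, every conjugating matrix $D^{\pm1}$ is therefore realized, up to a scalar, by finitely many blocks without slack.

Move these scalars to the output, and spend the remaining $T-O(1)$ blocks on $v=0$ and $v=\mathbf 1$. The total scalar is $(1-c)^{T-M}q^j$. Here $j$ can be any integer between a constant and $T-O(1)$ for odd $n$, or $T/2-O(1)$ for even $n$. The required exponent is $T|\ln(1-c)|/\ln q+O(1)$. Since $|1+\lambda_*|>1$, it lies in this range for large $T$. ∎

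**Lemma 8 (Gaussianization with small slack).** *For every $v>0$,*
$$\limsup_{T\to\infty}\ \inf_{F\in\mathcal R_T}\big[\tau\,\mathrm{KL}(F_\#p\,\|\,\gamma_v)+\mathbb EG_F\big]\le\delta.$$
*For odd $n$, the right side can be replaced by*
$$\sup_{\phi\in\mathbb R}\ \inf_\pi\ \mathbb E_\pi\,\omega\big(\ln p(X)-\ln\gamma_v(Z)-\phi\big),\tag{9}$$
*where $\pi$ ranges over couplings of $X\sim p$ and $Z\sim\gamma_v$.*

**Proof.** Pass to a subsequence of depths that attains the limit superior and along which $dT\ln(1-c)$ converges to some $\phi$ modulo $\Delta$. Fix a coupling $\pi$ and $\varepsilon>0$. We will bound
$$\mathrm{KL}(F_\#p\,\|\,\gamma_v)=\mathbb E[\ln p(X)-\ell_F(X)-\ln\gamma_v(F(X))].\tag{10}$$

Let $W_j=\{j\varepsilon\le\ln p<(j+1)\varepsilon\}$ for $|j|\le j_0$. Divide $[-r,r]^d$ into cubes $V_k$, with centers $z_k$, on which $\ln\gamma_v$ varies by at most $\varepsilon$. Whenever $\pi_{jk}=\pi(W_j\times V_k)>0$, choose $E_{jk}\subset W_j$ of $p$-mass $\pi_{jk}$ and an open slab $U_{jk}\subset V_k$ of $\gamma_v$-mass $\pi_{jk}$. Each family can be chosen disjoint.

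Put $\ell_{jk}=(j-2)\varepsilon-\ln\gamma_v(z_k)$. Then
$$e^{\ell_{jk}}|E_{jk}|\le\frac{\pi_{jk}e^{-2\varepsilon}}{\gamma_v(z_k)}<|U_{jk}|,$$
and $\ln p(x)-\ell_{jk}-\ln\gamma_v(z)\le4\varepsilon$ on $E_{jk}\times U_{jk}$.

Give the rest $E_0$ of the cube the target $U_0=(r,r+2)^d$ and the value $\ell_0=0$. On $E_0\times U_0$ the same expression is at most $|\ln p(x)|+O(1+r^2)$. The mass of $E_0$ is at most the $\gamma_v$-mass outside $[-r,r]^d$ plus the $p$-mass outside the $W_j$. Since $\ln p(X)$ is integrable, taking first $r$ and then $j_0$ large makes both this mass and its contribution smaller than $\varepsilon$.

Choose $m$ with $\operatorname{cap}(m)\ge\max_i\ell_i-\min_i\ell_i+d\ln q$. Define $\sigma_0$ by
$$d\ln(q\sigma_0)+d(m+4)\ln(1-c)=\min_i\ell_i.$$
Along a further subsequence, the numbers $\sigma_T$ of Lemma 7, with $M=m+4$, converge to some $\sigma\in[\sigma_0,q\sigma_0]$. Lemma 6 applies to this $\sigma$. As $\ln\gamma_v$ is quadratic, it gives a network for which (10) is at most $6\varepsilon$ and $\mathbb EG_F\le\mathbb E\omega(u_{i(X)})+\varepsilon$.

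Replacing $\sigma$ by $\sigma_T$ changes (10) by $o(1)$. By Lemma 7 the result belongs to $\mathcal R_T$ for large $T$ and has the same slack. Letting $\varepsilon\to0$ proves the first claim.

For odd $n$ we have $u_i\equiv\ell_i-\phi\pmod\Delta$. On $W_j\times V_k$, the number $\ell_{jk}$ is within $4\varepsilon$ of $\ln p(x)-\ln\gamma_v(z)$. By uniform continuity of $\omega$, the mean $\mathbb E\omega(u_{i(X)})$ tends to the expectation in (9) as $\varepsilon\to0$. The coupling was arbitrary, so the second claim follows. ∎

### A.3 The Main Results

**Proof (Theorem 2).** The difference $\ln\gamma_1-\tau\ln\gamma_\tau$ is constant. For $F\in\mathcal R_T$, equations (2) and (10) therefore give
$$\hat L(F)=M_T-\tau\,\mathrm{KL}(F_\#p\,\|\,\gamma_\tau)-\mathbb EG_F.$$
Both subtracted terms are nonnegative. Lemma 8 with $v=\tau$ yields the bounds on the optimal value and on the latent divergence.

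Write $\mathbb E\|F(X)\|^2=s\tau d$. Gaussians maximize entropy at a given second moment, so $\frac d2\varphi(s)\le\mathrm{KL}(F_\#p\,\|\,\gamma_\tau)$. Hence $s=1+O(d^{-1/2})$ for $F=F_T$ and large $T$. The bound on the model divergence follows from
$$\mathrm{KL}(p\,\|\,p_F)=\mathrm{KL}(F_\#p\,\|\,\gamma_1)=\mathrm{KL}(F_\#p\,\|\,\gamma_\tau)-\tfrac d2\big(s(1-\tau)+\ln\tau\big).$$

In the product case, $\ln p(X)$ and $\ln\gamma_\tau(Z)$ are sums of $d$ i.i.d. non-lattice variables. Modulo $\Delta$, all their nonzero-frequency Fourier coefficients tend to zero, so both converge weakly to the uniform law on the circle. That law is translation invariant. The two variables can thus be coupled so that the argument of $\omega$ in (9) tends to $0$ modulo $\Delta$ in probability, uniformly in $\phi$. Since $\omega(0)=0$, (9) tends to zero. ∎

**Proof (Theorem 3).** Constants depend only on $c,n,B$. Because $\mathbb E\rho_*=1$, we have $\tau\le\rho_*\le e^{2B}$ on $\{p>0\}$. Let $V$ be the volume of the ball of radius $\sqrt d$, so that $\ln V=\frac d2\ln(2\pi e)+O(\ln d)$. Put
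$$\ell_*=\ln p+\ln V+\tfrac d2\ln\rho_*=\ln V+\max\big\{\ln p+\tfrac d2\ln\tau,\ \tfrac d2\ln\mu\big\},\qquad \ell_{\min}=\ln V+\tfrac d2\ln\mu.$$
Then $\ell_*=\ell_{\min}$ on the nonempty set where $\rho_*>\tau$, and so $0\le\ell_*-\ell_{\min}\le Bd$. Define
$$W=\mathbb E\big[\rho_*\ell_*-\tfrac d2\rho_*\big]=\mathbb E\big[\tau\ell_*-\tfrac d2\rho_*\big]+(1-\tau)\ell_{\min}.$$
For a network $F$, put $\rho=\|F\|^2/d$ and $\underline\ell_F=a_F+dT\ln(1-c)$. Then $\ell_F\ge\underline\ell_F$, and (2) becomes
$$\hat L(F)=K_T+\mathbb E\big[\tau\ell_F-\tfrac d2\rho-G_F\big]+(1-\tau)\underline\ell_F,\tag{11}$$
with $K_T$ independent of $F$.

*A good network.* Split $\{p>0\}$ into $k\le Bd+1$ nonempty sets $E_i$ on which $\ln p$ varies by at most $1$. Pick $x_i\in E_i$, so that $|E_i|\le e/p(x_i)$. Divide $\mathbb R^d$ into $k$ congruent open sectors by the angle in the first two coordinates. Let $U_i$ be the part of the $i$th sector where $\|z\|^2<d\rho_*(x_i)$.

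With $\ell_i=\ell_*(x_i)-\ln k-2$ we get $e^{\ell_i}|E_i|<|U_i|$. Take $m=T-4$, and choose $\sigma$ so that $\underline\ell_F=\ell_{\min}-\ln k-2$. Then $u_i\in[0,Bd]\subset[0,\operatorname{cap}(m)]$. Give the part $\{p=0\}$ the value $u=0$ and a large distant ball as its target.

On each $E_i$, both $\ell_*$ and $\frac d2\rho_*$ vary by $O(1)$. Lemma 6 and (11) give
$$\sup_{\mathcal A_T}\hat L\ge K_T+W-C\ln d.\tag{12}$$
Repeat this construction with $\rho_*$ replaced by $1$, $\ell_*$ by $\ln p+\ln V$, and $\ell_{\min}$ by the infimum of the latter on $\{p>0\}$. By (10) it gives $\mathrm{KL}(p\,\|\,p_F)\le C\ln d$, which is the last claim of the theorem.

*Every network.* The weight $\rho_*-\tau$ is nonnegative and has mean $1-\tau$. Hence (11) implies
$$\hat L(F)\le K_T+\mathbb E\big[\rho_*\ell_F-\tfrac d2\rho\big].\tag{13}$$
With $t=\|z\|^2/d$, the function $\nu(z)=(dV)^{-1}t^{-d/2}e^{-|\ln t|}$ is a probability density. Put $\xi=\ell_F-\ln p+\ln\nu(F)$. A change of variables gives $\mathbb Ee^\xi\le1$, so the positive part satisfies $\mathbb E\xi_+\le1$. By definition,
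$$\ell_F=\ell_*+\tfrac d2\ln(\rho/\rho_*)+\ln d+|\ln\rho|+\xi.\tag{14}$$
All terms are integrable, since $p$ is bounded and $F$ is bi-Lipschitz. Insert (14) into (13) and compare with (12). For a network within $1$ of the optimum, this yields
$$\mathbb E\,\rho_*\big[\tfrac d2\varphi(\rho/\rho_*)+\xi_-\big]\le C\ln d+\mathbb E\,\rho_*|\ln\rho|.$$
Since $|\ln t|\le\varphi(t)+1$ and $d\ge3$, the last term can be absorbed. Therefore
$$\mathbb E\varphi(\rho/\rho_*)\le C\frac{\ln d}d,\qquad \mathbb E|\xi|\le C\ln d.$$
The inequality $|t-1|+|\ln t|\le C\big(\sqrt{\varphi(t)}+\varphi(t)\big)$ now shows that $\mathbb E|\rho-\rho_*|$ and $\mathbb E|\ln\rho-\ln\rho_*|$ are $O(\sqrt{\ln d/d})$. Finally, (10) and (14) give
$$\mathrm{KL}(p\,\|\,p_F)=\tfrac d2\mathbb E\varphi(\rho)+O(\ln d),$$
and $\mathbb E\varphi(\rho_*)=-\mathbb E\ln\rho_*$. ∎

**Proof (Theorem 4).** Fix $F\in\mathcal A_T$ and $\varepsilon>0$. Let $E_i$ be the cubes of a dyadic grid, let $U_i=F(\operatorname{int}E_i)$, and put $\ell_i=\ln(|U_i|/|E_i|)-\varepsilon$. The ratio $|U_i|/|E_i|$ is the average of $e^{\ell_F}$ over $E_i$. It therefore lies between $e^{a_F}(1-c)^{dT}$ and $e^{a_F}(1+c)^{dT}$.

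Take $m=T$ and define $\sigma$ by $d\ln\sigma+4d\ln(1-c)=a_F-\varepsilon$. Then $u_i\in[0,dT\Delta]$, and Lemma 6 applies.

As the grid is refined, the diameters of the $U_i$ tend to zero uniformly. By Lebesgue differentiation, $\ell_{i(x)}\to\ell_F(x)-\varepsilon$ almost everywhere and boundedly. We obtain $F'\in\mathcal A_{T+4}$ with $L(F')\ge L(F)-2\varepsilon$ and $\mathbb EG_{F'}\le\delta+\varepsilon$. Since $\tilde L(F')=L(F')-\mathbb EG_{F'}/\tau$, the first claim follows.

The second claim is Lemma 8 with $v=1$, because $\tilde L(F)=-H-\mathrm{KL}(F_\#p\,\|\,\gamma_1)-\mathbb EG_F/\tau$. ∎

**Proof (Remark 5).** Only the constructions need to change. In Step 1 of Lemma 6, replace the intermediate value by $-c$. This lowers $\ell_i$ by at most $4\Delta$ and removes the slack, so the cost $\delta$ becomes at most $4\tau\Delta$.

Every prescribed Jacobian is now $c$ times an orthogonal matrix. Thus, in the Frobenius norm, $\eta_t=c^2d-\mathbb E\|J_t\|^2$ is arbitrarily small in the $m+4$ nonlinear blocks. It is zero in the linear blocks of Lemma 7.

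Replace the residuals by approximants from the class, one at a time from the last block to the first, and call the new Jacobians $J_t'$. Each replacement can be made to change the output and all $\mathbb E\langle J_t',J_t\rangle$ arbitrarily little. For the block being replaced, this follows from weak-* convergence of the derivatives. For later blocks it follows from Lusin's theorem: a bounded measurable function composed with uniformly bi-Lipschitz, locally uniformly convergent maps converges in measure on bounded sets.

Since $\|J_t'\|^2\le c^2d$, we get $\mathbb E\|J_t'-J_t\|^2\le\eta_t+o(1)$. All three objectives are Lipschitz in each Jacobian, so they change arbitrarily little. ∎
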